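\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dee}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OCPT}{(\mathrm{OCP}_T)}
\newcommand{\NLPs}{(\mathrm{NLP}_{\mathrm{st}})}
\newcommand{\NLPr}{(\mathrm{NLP}_{\mathrm{rel}})}
\newcommand{\lst}{\ell_{\mathrm{st}}}
\newcommand{\lrel}{\ell_{\mathrm{rel}}}
\newcommand{\tp}{\mathrm{tp}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Non-equilibrium turnpikes in heat exchanger networks]{Port-Hamiltonian heat exchanger networks: A characterization of non-equilibrium turnpikes}
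\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study entropy- and exergy-optimal control of heat exchanger networks whose tracking reference need not be compatible with thermodynamic equilibrium. The networks are connected, obey Fourier's law and have constant heat capacities. The tracking term is quadratic in the logarithmic temperatures and detects their uniform shifts, the state is unconstrained, and the control bound exceeds an explicit threshold. We show that the infimum of the optimal long-run cost over all heat capacities is the value of a convex relaxation of the steady-state problem. If this relaxation is exact, then for all capacities the optimal steady state is a global exponential turnpike, and model predictive control without terminal conditions approaches it up to an error that is exponentially small in the horizon. Otherwise, for suitable capacities, periodic pulses outperform every steady state. When individual compartments are tracked, the turnpike property holds for all parameter values if and only if each tracked compartment has a private actuator, which is a condition on the graph alone.
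\end{abstract}

\maketitle

\smallskip
\noindent\textbf{Mathematics subject classifications.} 49J15, 49N20, 80M50, 93B45, 93D23

\section{Introduction}

\noindent Irreversible port-Hamiltonian systems encode both laws of thermodynamics in their structure \cite{RMS}. Their balance equations turn the exergy supplied through the ports into a boundary term plus the integrated entropy production. Optimal trajectories are therefore drawn to states in which no entropy is produced. This was made precise in \cite{MPSWF,PSWFM} by means of turnpike theorems with respect to thermodynamic equilibria. In the presence of a tracking term, the result \cite[Thm.~4.2]{PSWFM} requires the reference to be attained at such an equilibrium.

Thermal devices, however, are usually meant to maintain temperature differences. Then entropy is produced permanently, and the second law does not tell whether this is best done in a steady manner. Esterhuizen, Maschke, Preuster, Schaller and Worthmann \cite{EMPSW} established the existence of optimal controls for heat exchanger networks. For a network of five compartments they observed numerically a turnpike at a non-equilibrium steady state, as well as convergence of model predictive control (MPC) to a nearby state. They left a rigorous explanation of both observations to future work \cite[Sec.~7]{EMPSW}.

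General turnpike theory does not settle these questions. The results in \cite{DGSW,FKJB} assume strict dissipativity, which is the very property in doubt, while those in \cite{TZ} are local and require a strong Legendre condition. The present problem is nonconvex and affine in the control. On the thermodynamic side, \cite{PG} determines the least entropy production of a static profile between two reservoirs, \cite{BJR} compares steady and periodic driving of diffusion processes, and \cite{PWSF} relates optimal energy conversion in port-Hamiltonian systems to cyclic operation. We are not aware of a turnpike theorem, or of a counterexample, for the non-equilibrium problem of \cite{EMPSW}.

The contributions of this paper are as follows. They concern the model of Section~\ref{sec:model}, which has no state or terminal constraints, under a nondegeneracy condition (A1) on the tracking term and a lower bound (A2) on the control range.
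\begin{enumerate}[(1),leftmargin=*]
\item We identify the limit of time-dependent operation. The infimum of the optimal long-run cost over all heat capacities equals the value of a finite-dimensional convex program (Theorem~\ref{thm:value}). This program is the steady-state problem for the same network with fictitious electric heaters in the unactuated compartments. The actual network imitates the heaters by rare, hot pulses on a hierarchy of time scales.
\item A global exponential turnpike at a steady state exists for all heat capacities if and only if the fictitious heaters bring no gain (Theorem~\ref{thm:turnpike}). No closeness to equilibrium, controllability or boundedness of optimal trajectories is assumed. The same condition yields a convergence estimate for MPC without terminal conditions (Theorem~\ref{thm:mpc}).
\item For the tracking of individual compartments, we determine all graphs and all placements of actuators and sensors for which the turnpike property holds regardless of the parameters. These are the networks in which each tracked compartment has a \emph{private actuator} (Theorem~\ref{thm:graph}). In every other network, for suitable conductances, steady operation is worse than periodic operation by an arbitrarily large factor. This happens even for unit capacities and references arbitrarily close to equilibrium.
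\end{enumerate}
The network simulated in \cite{EMPSW} lacks a private actuator. For unit conductances, we prove that it has a global exponential turnpike when the entropy weight is $100$. For weight $1$, enlarging a single heat capacity destroys the turnpike; the case of weight $1$ and unit capacities is not decided here.

Several of our tools are known. The convexity of positive bilinear dynamics in logarithmic coordinates is used in \cite{RB}, and \cite{DCJRS} proves optimality of constant inputs for an induced-norm criterion. Linear storage functions built from Lagrange multipliers go back to \cite{DAR}; see \cite[Sec.~4]{Mueller} for convex monotone systems with monotone costs. Our cost is not monotone, and the sign of the multipliers is the central issue. The passage from dissipativity to exponential estimates and to MPC adapts the comparison arguments of \cite{DGSW,EGPZ,Gruene}. The main new ingredients are the realization of the convex relaxation by pulses, which gives the converse statements, and the analysis of the multipliers on the graph.

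\textbf{Outline.} Section~\ref{sec:model} introduces the problem and some basic estimates. Section~\ref{sec:value} computes the optimal long-run cost, Section~\ref{sec:turnpike} contains the turnpike theorem, and Section~\ref{sec:graph} the classification of networks. We treat MPC in Section~\ref{sec:mpc} and the five-compartment network in Section~\ref{sec:example}, and conclude in Section~\ref{sec:conclusion}.

\textbf{Notation.} We write $[1:n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\one$ for the vector of ones and $\one_A$ for the indicator vector of a set $A$. Further, $\osc x=\max_i x_i-\min_i x_i$. Inequalities and logarithms act componentwise on vectors. The letters $K,\kappa,\gamma$ denote positive constants that may change from line to line and never depend on time or on the horizon.

\section{Heat Exchanger Networks as Irreversible Port-Hamiltonian Systems}\label{sec:model}

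\noindent Let $G$ be a connected graph on $V=[1:n]$, $n\ge2$. Each edge carries a conductance $\Lambda_{ij}=\Lambda_{ji}>0$, and $\Lambda_{ij}=0$ for all other pairs. We set
\[
d_i=\sum\nolimits_j\Lambda_{ij},\qquad (Lv)_i=\sum\nolimits_j\Lambda_{ij}(v_i-v_j),
\]
and call $v$ \emph{harmonic} on $Y\subseteq V$ if $Lv=0$ on $Y$. We will often use the maximum principle: if $\emptyset\ne Y\subsetneq V$ and $Lv\le0$ on $Y$, then $\max_Yv$ is at most the maximum of $v$ over the neighbors of $Y$ in $V\setminus Y$.

Let $A\subseteq V$ be the nonempty set of \emph{actuated} compartments and $P=V\setminus A$ the set of \emph{passive} ones. The submatrix $L_{PP}$ is positive definite. Compartment $i$ has heat capacity $c_i>0$, temperature $\theta_i=e^{x_i}$ and entropy $c_ix_i$. Fourier's law gives
\begin{equation}\label{eq:dyn}
c_i\dot x_i=f_i(x)+u_i,\qquad f_i(x):=\sum\nolimits_j\Lambda_{ij}\big(e^{x_j-x_i}-1\big)=-\frac{(L\theta)_i}{\theta_i},
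\end{equation}
where the entropy flow $u(t)$ takes values in
\[
\mathbb U=\{u\in\R^n: |u_a|\le\bar u\text{ for }a\in A,\ u_i=0\text{ for }i\in P\}.
\]
A measurable control with values in $\mathbb U$ and a corresponding solution form an \emph{admissible pair} $(u,x)$. The pair is called \emph{interior} if $\operatorname{ess\,sup}_t\|u(t)\|_\infty<\bar u$.

In the entropy variables, \eqref{eq:dyn} is the irreversible port-Hamiltonian system of \cite[Sec.~5]{EMPSW}, where the capacities are normalized to one. The energy $H=\sum_ic_i\theta_i$ and the entropy $S=\sum_ic_ix_i$ satisfy $\dot H=y_H^\top u$ and $\dot S=\sigma(x)+y_S^\top u$, with outputs $y_H=\theta$, $y_S=\one$ and entropy production
\begin{equation}\label{eq:sigma}
\sigma(x)=\sum\nolimits_if_i(x)=\sum\nolimits_{i<j}\Lambda_{ij}\frac{(\theta_i-\theta_j)^2}{\theta_i\theta_j}\ \ge\ \sum\nolimits_{i<j}\Lambda_{ij}(x_i-x_j)^2.
\end{equation}

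\subsection{The optimal control problem}
The running cost of \cite{PSWFM,EMPSW} is $[\alpha_1y_H-\alpha_2T_0y_S]^\top u+\alpha_3\|Cx-y^{\mathrm{ref}}\|^2$. We take $\alpha_1\ge0$ and $\alpha_2,\alpha_3,T_0>0$, divide by $\alpha_2T_0$ and absorb the tracking weight into $C$ and the reference. With $\alpha\ge0$ and $q(x):=\|Cx-y\|^2$, this gives
\[
\OCPT\qquad \mathcal V_T(x_0):=\min\ \mathcal I_T(u,x),\qquad \mathcal I_T(u,x):=\int_0^T[\alpha y_H-y_S]^\top u+q(x)\,\dee t,
\]
where the minimum runs over all admissible pairs with $x(0)=x_0$. When capacities are varied, $q$ is kept fixed, so that the temperature set-points do not change.

The thermodynamic equilibria are the states $s\one$, $s\in\R$. Let $q_0:=\min_sq(s\one)$. The situation of \cite[Thm.~4.2]{PSWFM} corresponds to $q_0=0$. We work with the following assumptions:
\begin{enumerate}
\item[(A1)] $C\one\neq0$,
\item[(A2)] $\bar u>q_0+\sum_{a\in A}d_a$.
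\end{enumerate}
Assumption (A1) is in force throughout. It holds whenever the rows of $C$ select individual compartments. Together with \eqref{eq:sigma}, it shows that the nonnegative function $\ell:=\sigma+q$ satisfies
\begin{equation}\label{eq:coercive}
\ell(x)\ge\kappa\|x\|^2-K\qquad\text{for all }x\in\R^n.
\end{equation}

For $\mu\in\R^n$ with $\mu=1$ on $A$, set $\ell_\mu:=\sum_i\mu_if_i+q$. Since $\frac{\dee}{\dee t}\sum_i\mu_ic_ix_i=\sum_i\mu_if_i+y_S^\top u$, every admissible pair obeys
\begin{equation}\label{eq:identity}
\mathcal I_T(u,x)=\int_0^T\ell_\mu(x)\,\dee t+\Big[\alpha H(x(t))-\sum\nolimits_i\mu_ic_ix_i(t)\Big]_{t=0}^{t=T}.
\end{equation}
The choice $\mu=\one$ gives $\ell_\mu=\ell$, and $\mu=\one_A$ gives $\ell_A:=\sum_{a\in A}f_a+q$. Along a periodic pair, the running cost and all functions $\ell_\mu$ have the same mean value, which we call the \emph{mean cost}.

All controlled steady states belong to the closed set
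\[
\mathcal E:=\{x\in\R^n: f_i(x)=0\text{ for all }i\in P\}.
\]

\begin{definition}
The problem $\OCPT$ has a \emph{global exponential turnpike} at $x^\tp$ if for each compact $\mathbb X_0\subset\R^n$ there are $K,\gamma>0$ such that, for all $T>0$ and $x_0\in\mathbb X_0$, every optimal trajectory satisfies
\[
\|x^\star(t)-x^\tp\|\le K\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad t\in[0,T].
\]
It has \emph{no steady turnpike} if, for every $x_0$ and every family $(x_T^\star)_{T>0}$ of optimal trajectories starting at $x_0$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\dist^2(x_T^\star(t),\mathcal E)\,\dee t>0.
\]
\end{definition}

The second property excludes the integral turnpike property of \cite[Def.~7.1]{EMPSW} with respect to every set of steady states.

\subsection{Basic estimates}

\begin{lemma}\label{lem:apriori}
Solutions of \eqref{eq:dyn} exist for all $t\ge0$. For each bounded $\mathbb X_0$ there is $D>0$ such that all admissible trajectories starting in $\mathbb X_0$ satisfy $\osc x(t)\le D$ and, almost everywhere, $\|\dot x(t)\|\le D$. Moreover, for each $\mu$ as in \eqref{eq:identity} there is $K$ such that these trajectories satisfy
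\begin{equation}\label{eq:terminal}
\mathcal I_T(u,x)\ge\int_0^{T-1}\ell_\mu(x)\,\dee t-K,\qquad T\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $F:=-\diag(c)^{-1}L$ and $\bar\omega:=\bar u/\min_ic_i$. The temperatures solve the linear system $\dot\theta=(F+\diag(u_i/c_i))\theta$, whose off-diagonal coefficients are nonnegative. Thus they exist globally and remain positive, and comparison gives
\[
e^{-\bar\omega s}e^{sF}\theta(t)\le\theta(t+s)\le e^{\bar\omega s}e^{sF}\theta(t),\qquad s,t\ge0.
\]
The matrices $e^{sF}$ are row-stochastic, and all entries of $e^F$ are at least some $\kappa>0$ because $G$ is connected. Hence $\osc x(t)\le\osc x_0+2\bar\omega$ for $t\le1$ and $\osc x(t)\le2\bar\omega-\ln\kappa$ for $t\ge1$. It follows that $f(x(t))$ and $\dot x(t)$ are bounded. In particular, $\ell_\mu\ge\ell-K$ along the trajectory, and \eqref{eq:coercive} yields $\int_{T-1}^T\ell_\mu(x)\,\dee t\ge\kappa\|x(T)\|^2-K$. The boundary term in \eqref{eq:identity} is at least $-K(1+\|x(T)\|)$, which proves \eqref{eq:terminal}.
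\end{proof}

The dynamics and the running cost are continuous and affine in $u$, the set $\mathbb U$ is compact and convex, and trajectories are uniformly bounded on $[0,T]$. As in \cite{EMPSW}, optimal pairs therefore exist by Filippov's theorem \cite[Thm.~9.3.i]{Cesari}.

\begin{lemma}\label{lem:sync}
Let $(\tilde u,\tilde x)$ be an interior pair on $[0,\infty)$ with $\tilde x$ bounded, and let $R>0$. There are $K,\gamma>0$ such that each $x_0$ with $\|x_0-\tilde x(0)\|\le R$ is the initial state of an admissible trajectory with
\[
\|x(t)-\tilde x(t)\|\le Ke^{-\gamma t}\|x_0-\tilde x(0)\|,\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\|\tilde u(t)\|_\infty+\varepsilon R\le\bar u$ almost everywhere. Set $\xi=x-\tilde x$ and apply the feedback $u_a=\tilde u_a-\varepsilon\xi_a$, $a\in A$. Then
\[
c_i\dot\xi_i=\sum\nolimits_j\lambda_{ij}(t)(\xi_j-\xi_i)-\varepsilon(\one_A)_i\xi_i,\qquad
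\lambda_{ij}:=\Lambda_{ij}\int_0^1e^{\tilde x_j-\tilde x_i+s(\xi_j-\xi_i)}\,\dee s.
\]
Regarded as a linear system, this equation has a nonnegative transition matrix $\Psi(t,s)$ with row sums at most one. Hence $\|\xi(t)\|_\infty\le R$, the feedback is admissible, and $\kappa\Lambda_{ij}\le\lambda_{ij}\le K\Lambda_{ij}$. The vector $p(t)=\one-\Psi(t,s)\one\in[0,1]^n$ satisfies $p(s)=0$ and
\[
c_i\dot p_i\ge-Kp_i+\kappa\sum\nolimits_j\Lambda_{ij}p_j+\varepsilon(\one_A)_i.
\]
Since $G$ is connected and $A\ne\emptyset$, the solution of the corresponding differential equation is strictly positive after unit time. By comparison, $\|\Psi(s+1,s)\|_\infty\le1-\kappa$ uniformly in $s$ and $x_0$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:periodic}
If an interior periodic pair has mean cost $\ell_1$, then
\[
\limsup\nolimits_{T\to\infty}\mathcal V_T(x_0)/T\le\ell_1\qquad\text{for all }x_0\in\R^n.
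\]
If in addition $\ell_1<\min_{\mathcal E}\ell$, then $\OCPT$ has no steady turnpike.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:sync} and \eqref{eq:identity}. For the second, note that $\ell_1\ge0$ and choose $\ell_2$ with $\ell_1<\ell_2<\min_{\mathcal E}\ell$. By \eqref{eq:terminal} with $\mu=\one$, the set of times $t\le T-1$ with $\ell(x_T^\star(t))>\ell_2$ has measure at most $(\mathcal V_T(x_0)+K)/\ell_2$. Asymptotically, at least the fraction $1-\ell_1/\ell_2$ of the horizon is thus spent in the compact set $\{\ell\le\ell_2\}$, which has positive distance from $\mathcal E$.
\end{proof}

\section{Heat Exchanger Networks: The Optimal Long-Run Cost}\label{sec:value}

\noindent We compare the steady-state problem with a relaxation:
\begin{align*}
\NLPs&\qquad\lst:=\min\{\ell_A(x): f_i(x)=0\text{ for all }i\in P\},\\
\NLPr&\qquad\lrel:=\min\{\ell_A(x): f_i(x)\le0\text{ for all }i\in P\}.
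\end{align*}
The second problem is convex, since $q$ and all $f_i$ are convex. Neither problem involves $c$, $\alpha$ or $\bar u$. On the feasible set of $\NLPr$ we have $\ell_A\ge\ell$, with equality on $\mathcal E$. By \eqref{eq:coercive}, both minima are attained, and $0\le\lrel\le\lst\le q_0$. We say that the relaxation is \emph{exact} if $\lrel=\lst$. As $f_a>-d_a$ and $q\ge0$, Assumption (A2) ensures that
\begin{equation}\label{eq:interior}
\ell_A(x)\le q_0\quad\Longrightarrow\quad|f_a(x)|<\bar u\ \text{ for all }a\in A.
\end{equation}
In particular, each solution of $\NLPs$ is maintained by an interior control.

A feasible point of $\NLPr$ would be a steady state if each passive compartment contained an electric heater of power $(L\theta)_i\ge0$. The term $\sum_{a\in A}f_a=\sigma+\sum_{i\in P}(L\theta)_i/\theta_i$ is then the entropy production of the walls and the heaters together. Our first main result shows that the network can come arbitrarily close to this performance without any heaters.

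\begin{theorem}[Optimal long-run cost]\label{thm:value}
Suppose that (A1) and (A2) hold.
\begin{enumerate}[(i)]
\item For all capacities and all $x_0$ there is $K$ such that $\mathcal V_T(x_0)\ge T\lrel-K$ for $T\ge1$.
\item For each $\varepsilon>0$ there are capacities for which an interior periodic pair has mean cost less than $\lrel+\varepsilon$.
\end{enumerate}
Consequently, for every $x_0\in\R^n$,
\[
\inf_{c\in(0,\infty)^n}\liminf_{T\to\infty}\frac{\mathcal V_T(x_0)}{T}=\inf_{c\in(0,\infty)^n}\limsup_{T\to\infty}\frac{\mathcal V_T(x_0)}{T}=\lrel.
\]
\end{theorem}

We first describe the idea behind (ii). Heat supplied at a very high temperature carries almost no entropy, just like electric work. If all actuated compartments are heated for a small fraction of the time, then compartments of small capacity follow them. Compartments of large capacity stay at their temperature and absorb heat. One such pulse distributes heat in fixed proportions. To reach arbitrary proportions, we superpose pulses on separated time scales, and we choose the capacities so that each pulse sees its own set of absorbing compartments.

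\subsection{Multipliers}

\begin{lemma}\label{lem:kkt}
There is $\mu\ge0$ with $\mu=1$ on $A$ such that $\ell_\mu\ge\lrel$ on $\R^n$. Every solution $x$ of $\NLPr$ satisfies $\ell_\mu(x)=\lrel$, $\mu_if_i(x)=0$ for $i\in P$, and, with $w_i:=\mu_i/\theta_i^2$,
\begin{equation}\label{eq:adjoint}
\sum\nolimits_j\Lambda_{ij}\theta_i\theta_j(w_i-w_j)=\partial_iq(x),\qquad i\in V.
\end{equation}
\end{lemma}

\begin{proof}
The vector $\theta$ with $\theta=1$ on $A$ and $L\theta=1$ on $P$ is positive, so $\ln\theta$ is a Slater point. Convex duality provides $\mu\ge0$ with $\inf\ell_\mu=\lrel$. At a solution we have $\lrel\le\ell_\mu(x)=\lrel+\sum_{i\in P}\mu_if_i(x)\le\lrel$. This gives the first two identities and $\nabla\ell_\mu(x)=0$, that is,
\begin{equation}\label{eq:adjoint2}
\mu_i\sum\nolimits_j\Lambda_{ij}\frac{\theta_j}{\theta_i}=\sum\nolimits_j\Lambda_{ij}\mu_j\frac{\theta_i}{\theta_j}+\partial_iq(x),\qquad i\in V.
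\end{equation}
Substituting $\mu_i=\theta_i^2w_i$ yields \eqref{eq:adjoint}.
\end{proof}

\subsection{Imitating heaters by pulses}
For $\emptyset\ne Z\subseteq P$, let $h^Z\in[0,1]^n$ be the vector that equals $1$ on $A$, vanishes on $Z$ and is harmonic on $P\setminus Z$. The following greedy decomposition selects the absorbing sets. It is in the spirit of the filling scheme of potential theory, cf.\ \cite{Rost}.

\begin{lemma}\label{lem:layers}
Let $\vartheta\in\R^n$ satisfy $L\vartheta\ge0$ on $P$, and suppose that $Z_1:=\{i\in P:(L\vartheta)_i>0\}$ is nonempty. Then there are sets $Z_1\supsetneq\dots\supsetneq Z_r\ne\emptyset$ and numbers $\beta_1,\dots,\beta_r>0$ such that $\vartheta+\sum_m\beta_mh^{Z_m}$ is harmonic on $P$.
\end{lemma}

\begin{proof}
We have $Lh^{Z_1}=0$ on $P\setminus Z_1$ and $Lh^{Z_1}\le0$ on $Z_1$. The inequality is strict somewhere, for otherwise $h^{Z_1}$ would be harmonic on $P$ and hence equal to $\one$. Thus there is a largest $\beta_1>0$ with $L(\vartheta+\beta_1h^{Z_1})\ge0$ on $P$. The set $Z_2\subseteq P$ on which this inequality is strict is a proper subset of $Z_1$. We repeat the step until this set is empty.
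\end{proof}

For $\omega\in\R\setminus\{0\}$, define the frequency response $g(\omega)\in\mathbb C^n$ by
\begin{equation}\label{eq:response}
g_a=1\quad(a\in A),\qquad \mathrm i\omega c_jg_j+(Lg)_j=0\quad(j\in P).
\end{equation}
This system is uniquely solvable because $L_{PP}$ is positive definite, and $g(-\omega)=\overline{g(\omega)}$. For $j\in P$ we have $|d_j+\mathrm i\omega c_j|\,|g_j|\le\sum_l\Lambda_{jl}|g_l|$. Hence $L|g|\le0$ on $P$, and the maximum principle gives
\begin{equation}\label{eq:gbound}
|g_j(\omega)|\le\min\Big\{1,\frac{d_j}{|\omega|c_j}\Big\},\qquad j\in P.
\end{equation}
By a \emph{pulse of width} $\eta\in(0,1)$ we mean a smooth $1$-periodic function $b\ge0$ with mean one that vanishes on $[\eta,1]$. Its Fourier coefficients $\hat b_p$, $p\in\mathbb Z$, decay faster than any power of $|p|$.

\begin{proposition}\label{prop:pulses}
Assume (A2). Let $z=\ln\vartheta$ be feasible for $\NLPr$ with $\ell_A(z)\le q_0$ and $z\notin\mathcal E$. Take $Z_1,\dots,Z_r$ from Lemma~\ref{lem:layers} and $Z_{r+1}=\emptyset$. Fix arbitrary capacities outside $Z_1$ and set
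\[
c_i=N^{2m}\qquad\text{for }i\in Z_m\setminus Z_{m+1},\ m\in[1:r].
\]
Then, for each $\varepsilon>0$ and all sufficiently large integers $N$, there is an interior periodic pair with mean cost less than $\ell_A(z)+\varepsilon$. If $r=1$, then $N$ need not be an integer.
\end{proposition}

\begin{proof}
Fix a pulse $b$ of width $\eta$, and write $h^m=h^{Z_m}$ and $\tau_m=N^{2m-1}$.

\emph{Step 1: The trajectory.} Define
\[
\theta^N(t):=\vartheta+\sum_{m=1}^r\beta_mh^m+\sum_{m=1}^r\beta_m\sum_{p\ne0}\hat b_p\,g\Big(\frac{2\pi p}{\tau_m}\Big)e^{2\pi\mathrm ipt/\tau_m}.
\]
This function is real, smooth and $\tau_r$-periodic. By Lemma~\ref{lem:layers} and \eqref{eq:response}, it satisfies $c_j\dot\theta_j^N=-(L\theta^N)_j$ for $j\in P$. For $a\in A$ we have $\theta_a^N(t)=\vartheta_a+\sum_m\beta_mb(t/\tau_m)$.

Fix $m$ and $p\ne0$, and let $N\to\infty$. Then $c_j/\tau_m\to\infty$ for $j\in Z_m$ and $c_j/\tau_m\to0$ for $j\in P\setminus Z_m$. By \eqref{eq:response} and \eqref{eq:gbound}, every limit point of the bounded family $g(2\pi p/\tau_m)$ equals $1$ on $A$, vanishes on $Z_m$ and is harmonic on $P\setminus Z_m$. Hence $g(2\pi p/\tau_m)\to h^m$. Dominated convergence in $p$ gives
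\begin{equation}\label{eq:uniform}
\sup_t\Big\|\theta^N(t)-\Theta\Big(\frac t{\tau_1},\dots,\frac t{\tau_r}\Big)\Big\|\to0,\qquad
\Theta(s):=\vartheta+\sum_{m=1}^r\beta_mb(s_m)h^m.
\end{equation}
Since $\Theta\ge\vartheta>0$, the trajectory $x^N:=\ln\theta^N$ is well defined for large $N$.

\emph{Step 2: The control.} The function $x^N$ solves \eqref{eq:dyn} with $u_a^N=(c_a\dot\theta_a^N+(L\theta^N)_a)/\theta_a^N$ for $a\in A$. As $\dot\theta_a^N=O(1/N)$, this control differs by a uniformly vanishing amount from
\begin{equation}\label{eq:convexcomb}
-f_a(\ln\Theta(s))=\frac{-\vartheta_af_a(z)+\sum_m\beta_mb(s_m)(Lh^m)_a}{\vartheta_a+\sum_m\beta_mb(s_m)},\qquad s_m=t/\tau_m.
\end{equation}
The right-hand side is a convex combination of $-f_a(z)$ and the numbers $(Lh^m)_a\in[0,d_a]$. All of these lie in $(-\bar u,\bar u)$ by \eqref{eq:interior} and (A2). Thus $(u^N,x^N)$ is an interior pair for large $N$.

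\emph{Step 3: The cost.} For each $p\in\mathbb Z^r\setminus\{0\}$ and all large $N$ we have $\sum_mp_m/\tau_m\ne0$, so that $e^{2\pi\mathrm i\,p\cdot s}$ has mean zero along the curve $s_m=t/\tau_m$. We approximate $\ell_A(\ln\Theta)$ uniformly by trigonometric polynomials and use \eqref{eq:uniform}. It follows that the mean cost, which is the mean of $\ell_A(x^N)$, converges to
\[
\int_{[0,1]^r}\ell_A(\ln\Theta(s))\,\dee s.
\]
The integrand equals $\ell_A(z)$ outside a set $B$ of measure at most $r\eta$. By \eqref{eq:convexcomb}, we have $|f_a(\ln\Theta)|\le\bar u$. Moreover, $q(\ln\Theta(s))\le K(1+\sum_mb(s_m))^{1/2}$ with $K$ independent of $b$, because $\Theta\ge\vartheta$ and $q$ is quadratic. Since $b$ has mean one, the Cauchy--Schwarz inequality bounds the integral over $B$ by $K\sqrt\eta$. The limit of the mean cost is therefore at most $\ell_A(z)+K\sqrt\eta$. It remains to choose first $\eta$ small and then $N$ large.
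\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Part (i) follows from \eqref{eq:terminal} with the multiplier of Lemma~\ref{lem:kkt}. For (ii), let $z$ solve $\NLPr$. If $z\in\mathcal E$, we take the constant trajectory $z$, which is interior by \eqref{eq:interior}. Otherwise we apply Proposition~\ref{prop:pulses}. The final formula follows from (i), (ii) and Lemma~\ref{lem:periodic}.
\end{proof}

\begin{remark}
The control bound stays fixed in this construction, whereas the peak temperatures grow as $\eta\to0$. The absence of an upper temperature constraint is thus used in part (ii).
\end{remark}

\section{Heat Exchanger Networks: Turnpikes Away from Equilibrium}\label{sec:turnpike}

\noindent Our second main result shows that exactness of the relaxation characterizes the turnpike property.

\begin{theorem}[Turnpike alternative]\label{thm:turnpike}
Suppose that (A1) and (A2) hold, and let $\alpha\ge0$.
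\begin{enumerate}[(i)]
\item If $\lrel=\lst$, then $\NLPs$ has a unique solution $x^\tp$, and for all capacities $\OCPT$ has a global exponential turnpike at $x^\tp$.
\item If $\lrel<\lst$, then there are capacities for which $\OCPT$ has no steady turnpike.
\end{enumerate}
\end{theorem}

The proof of (i) uses two lemmas. The first gives strict dissipativity, including the case of vanishing multipliers. The second replaces local controllability, which fails for instance in networks with symmetries. In both, we fix the capacities and a solution $x^\tp$ of $\NLPs$, with temperatures $\theta^\tp$ and control $u^\tp$, and we write $\xi=x-x^\tp$.

\begin{lemma}\label{lem:diss}
Let $\lrel=\lst$ and $D>0$. There are continuous functions $\rho,\Phi:\R^n\to\R$ such that every admissible pair satisfies
\begin{equation}\label{eq:rotated}
\mathcal I_T(u,x)=T\lst+\int_0^T\rho(x)\,\dee t+\Phi(x(T))-\Phi(x(0)),
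\end{equation}
and such that, whenever $\osc x\le D$,
\begin{equation}\label{eq:rho}
\kappa\|\xi\|^2\le\rho(x)\le K\|\xi\|^2,\qquad\Phi(x)\ge-K(1+\|\xi\|).
\end{equation}
\end{lemma}

\begin{proof}
By exactness, $x^\tp$ solves $\NLPr$. With $\mu$ from Lemma~\ref{lem:kkt}, we thus have $\ell_\mu(x^\tp)=\lst$ and $\nabla\ell_\mu(x^\tp)=0$. Subtracting from each summand of $\ell_\mu$ its linearization at $x^\tp$ gives
\[
\ell_\mu(x)-\lst=\sum\nolimits_{i,j}\mu_i\Lambda_{ij}\frac{\theta_j^\tp}{\theta_i^\tp}\,\varphi(\xi_j-\xi_i)+\|C\xi\|^2,\qquad\varphi(s):=e^s-1-s.
\]
Let $Q_A$ be the sum of $(\xi_i-\xi_j)^2$ over the edges that meet $A$, and $Q_P$ the sum over the remaining edges. Since $\mu\ge0$ and $\mu=1$ on $A$, we obtain for $\osc x\le D$ that
\begin{equation}\label{eq:partial}
\kappa Q_A+\|C\xi\|^2\le\ell_\mu(x)-\lst\le K\|\xi\|^2.
\end{equation}

We recover $Q_P$ by a correction $W$ of the storage function; if $P=\emptyset$, we take $W=0$. Set $\chi_i=e^{\xi_i}$, $m_i=c_i(\theta_i^\tp)^2$, $\bar m=\sum_{i\in P}m_i$, $\bar\chi=\bar m^{-1}\sum_{i\in P}m_i\chi_i$ and
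\[
W(x):=\bar m\ln\bar\chi-\sum\nolimits_{i\in P}m_i\xi_i.
\]
Jensen's inequality shows $W\ge0$. Let $\hat\Lambda_{ij}=\Lambda_{ij}\theta_i^\tp\theta_j^\tp$. As $\theta^\tp$ is harmonic on $P$, the passive equations read $m_i\dot\chi_i=\sum_j\hat\Lambda_{ij}(\chi_j-\chi_i)$. Hence $\frac{\dee}{\dee t}W(x)=\psi(x)$, where
\[
\psi(x):=-\sum_{i<j,\ i,j\in P}\hat\Lambda_{ij}\frac{(\chi_i-\chi_j)^2}{\chi_i\chi_j}+\sum_{i\in P,\ a\in A}\hat\Lambda_{ia}\Big(\frac{\chi_i}{\bar\chi}-1\Big)\Big(\frac{\chi_a}{\chi_i}-1\Big).
\]
For $\osc x\le D$, the second sum is bounded in modulus by $K\osc(\xi)\sqrt{Q_A}$, and $\osc(\xi)\le K\sqrt{Q_A+Q_P}$. Therefore $|\psi|\le K\|\xi\|^2$ and, by Young's inequality, $\psi\le-\kappa Q_P+KQ_A$. Now define
\[
\rho:=\ell_\mu-\lst-\varepsilon\psi,\qquad\Phi(x):=\alpha H(x)-\sum\nolimits_i\mu_ic_ix_i+\varepsilon W(x).
\]
Then \eqref{eq:rotated} follows from \eqref{eq:identity}, and the bound on $\Phi$ from $H,W\ge0$. For small $\varepsilon>0$, \eqref{eq:partial} gives $\kappa(Q_A+Q_P)+\|C\xi\|^2\le\rho\le K\|\xi\|^2$. The left-hand side is a positive definite quadratic form by (A1).
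\end{proof}

\begin{lemma}\label{lem:connect}
Assume (A2). There are $\Delta_0,K>0$ with the following property. Let $x,x'$ be admissible trajectories with $x(0)=x'(0)$, let $0\le s\le t-2$, and suppose that
\[
\Delta:=\|x(s)-x^\tp\|^2+\|x'(t)-x^\tp\|^2\le\Delta_0.
\]
Then an admissible trajectory $\tilde x$ on $[s,t]$ joins $x(s)$ to $x'(t)$ and satisfies $\int_s^t\|\tilde x-x^\tp\|^2\le K\Delta$.
\end{lemma}

\begin{proof}
The deviation $\zeta=\theta-\theta^\tp$ solves the linear system $\dot\zeta=F\zeta+\diag(c)^{-1}v$, where the input $v_i=\theta_iu_i-\theta_i^\tp u_i^\tp$ is supported on $A$. Let $\mathcal R$ be the reachable subspace of this system. Let $\mathcal N$ be its orthogonal complement for the inner product $\sum_ic_i\zeta_i\zeta_i'$, with respect to which $F$ is self-adjoint. Both subspaces are $F$-invariant. Vectors in $\mathcal N$ vanish on $A$, so $F$ is negative definite on $\mathcal N$. Thus the $\mathcal N$-component of $\zeta$ is independent of the input and decays exponentially. In particular, it is the same for $x$ and $x'$.

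Starting from $x(s)$, we steer the $\mathcal R$-component to zero on $[s,s+1]$ and keep it there with $v=0$. On $[t-1,t]$ we steer it to the value belonging to $x'(t)$. The $\mathcal N$-component arrives at the correct value automatically. Using the minimum-norm inputs, we get $\|v\|+\|\zeta\|\le K\sqrt\Delta$ on $[s,t]$ and $\int_s^t\|\zeta\|^2\le K\Delta$. If $\Delta_0$ is small, the temperatures stay close to $\theta^\tp$. The control $u_a=(v_a+\theta_a^\tp u_a^\tp)/\theta_a$ then stays close to $u_a^\tp$ and is admissible by \eqref{eq:interior}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turnpike}]
Part (ii) follows from Theorem~\ref{thm:value}(ii) and Lemma~\ref{lem:periodic}. We turn to (i). If $x'$ also solves $\NLPs$, we apply Lemma~\ref{lem:diss} with $D>\osc x'$ to the constant trajectory $x'$. This gives $\rho(x')=0$ and hence $x'=x^\tp$.

Let $\mathbb X_0$ be compact, take $D$ from Lemma~\ref{lem:apriori} and $\rho,\Phi$ from Lemma~\ref{lem:diss}. Every admissible trajectory starting in $\mathbb X_0$ satisfies \eqref{eq:rho} and
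\begin{equation}\label{eq:cubic}
\big|\,\|\xi(t)\|^3-\|\xi(s)\|^3\big|\le3D\int_s^t\|\xi\|^2,\qquad0\le s\le t.
\end{equation}
Let $x^\star$ be optimal and $\xi=x^\star-x^\tp$. Comparison with the trajectory of Lemma~\ref{lem:sync} for $\tilde x\equiv x^\tp$ gives $\int_0^T\rho(x^\star)+\Phi(x^\star(T))\le K$. Hence $\int_0^T\|\xi\|^2\le K(1+\|\xi(T)\|)$. By \eqref{eq:cubic}, $\|\xi(T)\|^3\le K(1+\|\xi(T)\|)$, so that $\xi(T)$ is bounded. We conclude that
\begin{equation}\label{eq:bounded}
\int_0^T\|\xi\|^2\le K,\qquad\max_{[0,T]}\|\xi\|\le K.
\end{equation}
This proves the claim for $T\le2$. For $T>2$ and $0\le s\le T/2-1$, set
\[
E(s):=\int_s^{T-s}\|\xi\|^2,\qquad\Delta(s):=\|\xi(s)\|^2+\|\xi(T-s)\|^2=-E'(s).
\]
If $\Delta(s)\le\Delta_0$, we replace $x^\star$ on $[s,T-s]$ by the trajectory of Lemma~\ref{lem:connect}. Optimality, \eqref{eq:rotated} and \eqref{eq:rho} then yield $E(s)\le K\Delta(s)$. If $\Delta(s)>\Delta_0$, the same inequality follows from \eqref{eq:bounded}. Thus $E\le-KE'$, and $E(s)\le Ke^{-\gamma s}$.

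For $t\in[1,T-1]$, take $s=\min\{t,T-t\}-1$. The interval $[s,T-s]$ contains $t$, and it contains a point at which $\|\xi\|^2\le E(s)$. By \eqref{eq:cubic},
\[
\|\xi(t)\|^3\le E(s)^{3/2}+3DE(s)\le Ke^{-\gamma\min\{t,T-t\}}.
\]
The remaining values of $t$ are covered by \eqref{eq:bounded}.
\end{proof}

Exactness can be read off from the optimal steady state by solving a linear system. For a fixed network, it holds near equilibrium and for small tracking weights.

\begin{proposition}\label{prop:test}
Let $x$ solve $\NLPs$. There is a unique $\mu\in\R^n$ with $\mu=1$ on $A$ that satisfies \eqref{eq:adjoint}, and the relaxation is exact if and only if $\mu\ge0$. With $R_\Lambda:=\sum_{\text{edges}}\Lambda_{ij}^{-1}$, this is the case whenever
\[
R_\Lambda\|C\|\sqrt{nq_0}\ \exp\big(2\sqrt{R_\Lambda q_0}\big)\le1.
\]
\end{proposition}

\begin{proof}
On $\mathcal E$, the Jacobian of $(f_i)_{i\in P}$ with respect to $(x_i)_{i\in P}$ is similar to $-L_{PP}$ and hence invertible. The Lagrange multiplier rule gives existence and uniqueness of $\mu$. If the relaxation is exact, $\mu$ is the multiplier of Lemma~\ref{lem:kkt}. Conversely, if $\mu\ge0$, then $x$ minimizes the convex function $\ell_\mu$. Every feasible point $z$ of $\NLPr$ then satisfies $\ell_A(z)\ge\ell_\mu(z)\ge\ell_\mu(x)=\lst$.

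For the last claim, $\sigma(x)+q(x)\le q_0$ and \eqref{eq:sigma} give $\osc x\le\sqrt{R_\Lambda q_0}$ and $\|\nabla q(x)\|_1\le2\|C\|\sqrt{nq_0}$. Summing \eqref{eq:adjoint} over $V$ shows $\sum_i\partial_iq(x)=0$. Summing it over a superlevel set of $w$ then shows $\Lambda_{ij}\theta_i\theta_j|w_i-w_j|\le\frac12\|\nabla q(x)\|_1$ on every edge. Following a path from an actuator, we obtain
\[
\min\nolimits_i w_i\ge(\max\nolimits_i\theta_i)^{-2}-R_\Lambda\|C\|\sqrt{nq_0}\,(\min\nolimits_i\theta_i)^{-2}\ge0.\qedhere
\]
\end{proof}

\section{Heat Exchanger Networks: The Role of the Topology}\label{sec:graph}

\noindent We now fix a nonempty set $M\subseteq V$ of \emph{tracked} compartments and consider
\begin{equation}\label{eq:tracking}
q(x)=\sum\nolimits_{i\in M}\nu_i(x_i-y_i)^2,\qquad\nu_i>0.
\end{equation}
Assumption (A1) then holds automatically.

\begin{definition}
An actuator $a\in A$ is \emph{private} to $k\in M$ if every path in $G$ from $a$ to $M\setminus\{k\}$ contains $k$. Paths include their endpoints and may have length zero.
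\end{definition}

Each tracked compartment has a private actuator if sensors and actuators are collocated, that is, if $M\subseteq A$. The same is true if only one compartment is tracked. In general, a private actuator may be connected to its compartment through an arbitrary untracked subnetwork.

\begin{theorem}[Classification of networks]\label{thm:graph}
Fix $G$, $A$, $M$ and the weights in \eqref{eq:tracking}.
\begin{enumerate}[(i)]
\item If each $k\in M$ has a private actuator, then $\lrel=\lst$ for all conductances and all references.
\end{enumerate}
If some $k\in M$ has no private actuator, then the following statements hold.
\begin{enumerate}[(i),resume]
\item For every choice of conductances there is a reference with $\lrel<\lst$.
\item Let the capacities and $\bar u,\bar y,\varepsilon>0$ be arbitrary. There are conductances in $(0,1]$, a reference with entries in $\{0,\bar y\}$, and an interior periodic pair whose mean cost is less than $\varepsilon\,\lst$.
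\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x$ solve $\NLPr$ and let $\mu,w$ be as in Lemma~\ref{lem:kkt}. By \eqref{eq:adjoint}, $w$ is harmonic on $V\setminus M$ with respect to the conductances $\Lambda_{ij}\theta_i\theta_j$. Moreover, $w>0$ on $A$.

Let $a$ be private to $k\in M$. If $a=k$, then $w_k>0$. Otherwise $a\notin M$, and $k$ is the only neighbor in $M$ of the component of $G-M$ that contains $a$. By the maximum principle, $w$ equals $w_k$ on this component, so $w_k=w_a>0$. Hence $w>0$ on $M$ and, again by the maximum principle, on $V$. The condition $\mu_if_i(x)=0$ now forces $f_i(x)=0$ for all $i\in P$. Thus $x\in\mathcal E$ and $\lrel=\lst$.

(ii) Set $y_k=R$ and $y_i=0$ for $i\in M\setminus\{k\}$. Suppose that the relaxation is exact, and let $x\in\mathcal E$ and $\mu\ge0$ be a solution and its multiplier. We show that $R$ is bounded. All constants below depend only on the conductances and weights.

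Since $\theta$ is harmonic on $P$, it attains its maximum at some $a\in A$. This actuator is not private to $k$. Hence there is a path $a=i_0,\dots,i_m$ with $i_m\in M\setminus\{k\}$ and $i_0,\dots,i_{m-1}\notin M$. We claim that all its vertices $i$ satisfy
\begin{equation}\label{eq:harnack}
\mu_i\le K\qquad\text{and}\qquad\theta_a\le K\theta_i.
\end{equation}
This is clear for $i=a$. Suppose it holds for $i=i_l$ with $l<m$, and let $j=i_{l+1}$. The left-hand side of \eqref{eq:adjoint2} is then bounded, and $\partial_iq=0$. Since $\mu\ge0$, it follows that $\mu_j\theta_i/\theta_j\le K$. As $\theta_j\le\theta_a\le K\theta_i$, this gives $\mu_j\le K$. If $j\in A$, then $\mu_j=1$, and so $\theta_i/\theta_j\le K$. If $j\in P$, then $(L\theta)_j=0$ gives $\theta_i/\theta_j\le d_j/\Lambda_{ij}$. In both cases \eqref{eq:harnack} holds for $j$.

At $i=i_m$, \eqref{eq:adjoint2} and \eqref{eq:harnack} yield $2\nu_ix_i=\partial_iq(x)\le K$, and therefore $\max_jx_j=x_a\le K$. Finally, summing \eqref{eq:adjoint} over $V$ gives $\nu_kR=\sum_{i\in M}\nu_ix_i\le K$. The relaxation is thus not exact for large $R$.

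(iii) Note that $k\in P$. Let $Y\supseteq A$ be the union of those components of $G-k$ that contain an actuator. Each of them contains a tracked compartment, since no actuator is private to $k$. Set $y_i=0$ on $M\cap Y$ and $y_i=\bar y$ on $M\setminus Y$. For $N\ge1$, give conductance $N^{-2}$ to the edges at $k$ and conductance $1$ to all other edges.

Write $x_Y=(x_i)_{i\in Y}$. By \eqref{eq:sigma}, we have $\ell(x)\ge\kappa(\|x_Y\|^2+(x_k-\bar y)^2)$ with $\kappa$ independent of $N$. On $\mathcal E$, the maximum principle gives $x_k\le\max_Ax\le\|x_Y\|$. Hence
\begin{equation}\label{eq:steadylower}
\lst\ge\kappa\bar y^2/2\qquad\text{for all }N.
\end{equation}
Let $b$ be a pulse of width $\eta$, let $\beta=e^{\bar y}-1$, and define
\[
\theta^N(t):=e^{\bar y}\one+\beta\sum\nolimits_{p\ne0}\hat b_p\,g(2\pi p/N)\,e^{2\pi\mathrm ipt/N},
\]
where $g$ is given by \eqref{eq:response} for the present conductances. This $N$-periodic function satisfies the passive equations.

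Fix $p\neq 0$ and let $N\to\infty$. Since $d_k=O(N^{-2})$, \eqref{eq:gbound} gives $g_k\to0$. By the maximum principle for $|g|$, we then have $g\to0$ on $V\setminus Y$. On $Y$, every limit point of $g$ equals $1$ on $A$ and is harmonic on $Y\setminus A$ for the subgraph induced by $Y$. Hence $g\to\one_Y$. By dominated convergence, uniformly in $t$,
\[
\theta_i^N(t)-\big(1+\beta b(t/N)\big)\to0\quad(i\in Y),\qquad\theta_i^N(t)\to e^{\bar y}\quad(i\notin Y).
\]
In particular, $x^N=\ln\theta^N$ is well defined and uniformly bounded for large $N$. On each edge, either the conductance or the temperature difference tends to zero, so $f(x^N)\to0$ uniformly. Moreover, $\theta_a^N=1+\beta b(t/N)$ for $a\in A$, so $\dot x_a^N=O(1/N)$. Thus the control and the entropy production tend to zero uniformly. The pair is interior for large $N$, and its mean cost converges to
\[
\sum\nolimits_{i\in M\cap Y}\nu_i\int_0^\eta\ln^2(1+\beta b(s))\,\dee s\le K\int_0^\eta\sqrt{1+b(s)}\,\dee s\le K\sqrt\eta.
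\]
In view of \eqref{eq:steadylower}, the claim follows by taking $\eta$ small and then $N$ large.
\end{proof}

\begin{corollary}\label{cor:graph}
Fix $G$, $A$, $M$, the weights in \eqref{eq:tracking} and $\alpha\ge0$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item Each tracked compartment has a private actuator.
\item For all conductances, capacities and references, and all $\bar u$ satisfying (A2), $\OCPT$ has a global exponential turnpike at a steady state.
\item Statement (b) holds for one fixed choice of the conductances.
\item Statement (b) holds for unit capacities and for the references in some neighborhood of the equilibrium value $y=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:graph}(i) and \ref{thm:turnpike}(i) show that (a) implies (b), which implies (c) and (d). If (a) fails, then (c) fails by Theorems~\ref{thm:graph}(ii) and \ref{thm:turnpike}(ii). Likewise, (d) fails by Theorem~\ref{thm:graph}(iii) with $\varepsilon=1$ and Lemma~\ref{lem:periodic}; here we take $\bar u>\bar y^2\sum_{i\in M}\nu_i+n^2$, so that (A2) holds.
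\end{proof}

\section{Model Predictive Control}\label{sec:mpc}

\noindent We consider the scheme of \cite[Sec.~7.2]{EMPSW}. At each time $k\delta$, $k=0,1,2,\dots$, one solves $\OCPT$ from the current state and applies an optimal control for a duration $\delta>0$. No terminal cost or constraint is added. We denote by $x^{\mathrm{cl}}$ any closed-loop trajectory obtained in this way.

\begin{theorem}[Convergence of MPC]\label{thm:mpc}
Suppose that (A1) and (A2) hold and that $\lrel=\lst$. Fix the capacities, $\alpha\ge0$, $\delta>0$ and a compact set $\mathbb X_0$. Then there are $\bar T,K,\gamma>0$ such that, for all $T\ge\bar T$ and $x_0\in\mathbb X_0$,
\[
\|x^{\mathrm{cl}}(t)-x^\tp\|\le K\big(e^{-\gamma t}+e^{-\gamma T}\big),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: A Lyapunov function.} Let $\mathbb X$ be the set of states reachable from $\mathbb X_0$. It is forward invariant, and $\osc x\le D$ on $\mathbb X$ by Lemma~\ref{lem:apriori}. With $\rho$ from Lemma~\ref{lem:diss}, let $U(z)$ be the infimum of $\int_0^\infty\rho(x)$ over all admissible trajectories starting at $z\in\mathbb X$. By \eqref{eq:rho}, \eqref{eq:cubic} and Lemma~\ref{lem:sync},
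\begin{equation}\label{eq:U}
\kappa\|z-x^\tp\|^3\le U(z)\le K_R\|z-x^\tp\|^2,
\end{equation}
where the lower bound holds on $\mathbb X$ and the upper bound for $\|z-x^\tp\|\le R$. Let $\bar U:=1+\sup_{\mathbb X_0}U$. The set $\Omega:=\{z\in\mathbb X:U(z)\le\bar U+1\}$ is bounded, so $\rho\ge\lambda U$ on $\Omega$ for some $\lambda>0$.

Along every admissible trajectory in $\mathbb X$, the function $t\mapsto\int_0^t\rho(x)+U(x(t))$ is nondecreasing. We call the trajectory \emph{$\varepsilon$-optimal} on $[0,\tau]$ if this function increases by at most $\varepsilon$ there. Suppose this holds with $\varepsilon\le1$ and $U(x(0))\le\bar U$. Then $U(x(s))\ge U(x(t))-\varepsilon$ for all $0\le s\le t\le\tau$, and the trajectory stays in $\Omega$. Hence $\int_s^t\rho(x)\ge\lambda(t-s)(U(x(t))-\varepsilon)$, which gives
\begin{equation}\label{eq:decrease}
U(x(t))\le\frac{U(x(s))}{1+\lambda(t-s)}+\varepsilon,\qquad0\le s\le t\le\tau.
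\end{equation}

\emph{Step 2: The predictions are almost optimal.} Let $z\in\mathbb X$ with $U(z)\le\bar U$, and let $x^\star$ solve $\OCPT$ from $z$. Choose an admissible trajectory $x$ from $z$ with $\int_0^\infty\rho(x)\le U(z)+e^{-T}$. It is $e^{-T}$-optimal on every interval. Iterating \eqref{eq:decrease} with unit steps up to $s=\lfloor T/4\rfloor$ yields
\[
U(x(s))\le(1+\lambda)^{-s}\bar U+(1+\lambda^{-1})e^{-T}.
\]
By \eqref{eq:U} and by Theorem~\ref{thm:turnpike}(i), applied to the closure of $\Omega$, both $x(s)$ and $x^\star(T/2)$ lie within $Ke^{-\gamma T}$ of $x^\tp$. For large $T$, Lemma~\ref{lem:connect} joins these states on $[s,T/2]$. We compare $x^\star$ with the trajectory that follows $x$, then this connection, and then $x^\star$. Using \eqref{eq:rotated}, \eqref{eq:rho} and \eqref{eq:U}, we find
\[
\int_0^{T/2}\rho(x^\star)+U(x^\star(T/2))\le U(z)+\varepsilon_T,\qquad\varepsilon_T:=Ke^{-\gamma T}.
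\]
Thus $x^\star$ is $\varepsilon_T$-optimal on $[0,T/2]$.

\emph{Step 3: The closed loop.} Let $T\ge2\delta$ be so large that Step 2 applies and $\varepsilon_T':=(1+(\lambda\delta)^{-1})\varepsilon_T\le1$. By \eqref{eq:decrease} and induction on $k$,
\[
U(x^{\mathrm{cl}}(k\delta))\le(1+\lambda\delta)^{-k}(\bar U-1)+\varepsilon_T'\le\bar U.
\]
On $[k\delta,(k+1)\delta]$, the function $U(x^{\mathrm{cl}})$ exceeds its value at $k\delta$ by at most $\varepsilon_T$. The lower bound in \eqref{eq:U} completes the proof.
\end{proof}

\section{The Five-Compartment Network}\label{sec:example}

\noindent The network of \cite[Sec.~7]{EMPSW} has the edges $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{3,5\}$, with $A=\{1,5\}$ and $M=\{1,3,4\}$. Actuator $1$ is private to compartment $1$, and actuator $5$ is private to compartment $3$. Compartment $4$ has no private actuator. By Corollary~\ref{cor:graph}, the turnpike property therefore fails for some parameters, even with unit capacities. An additional actuator in compartment $4$ would restore it for all parameters satisfying (A2).

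We now take unit conductances, $\bar u=50$ and $\alpha_3=T_0=1$, so that
\[
q(x)=\alpha_2^{-1}\big[(x_1-1)^2+(x_3-5)^2+(x_4-10)^2\big],\qquad q_0=\frac{122}{3\alpha_2}.
\]
Assumption (A2) holds for $\alpha_2\ge1$. On $\mathcal E$ we have $\theta_4=\theta_3$ and $\theta_2=(\theta_1+\theta_3)/2$.

\subsection{Large entropy weight}
Let $\alpha_2=100$. At a solution of $\NLPs$, the bound $\sigma+q\le q_0$ gives $|x_3-x_5|<0.65$ and $|x_4-10|<6.5$. We apply Proposition~\ref{prop:test}. Equation \eqref{eq:adjoint} at compartment $5$ reads $w_3=w_5$, so that $\mu_3=e^{2(x_3-x_5)}>0.27$. At compartment $2$, it shows that $w_2$ lies between $w_1$ and $w_3$, and hence $\mu_2>0$. At compartment $4$, it gives
\[
\mu_4=\mu_3+\frac{x_4-10}{50}>0.14.
\]
Thus the relaxation is exact. For all capacities, the optimal steady state is a global exponential turnpike, and Theorem~\ref{thm:mpc} applies.

\subsection{Unit entropy weight}
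Let $\alpha_2=1$, as in \cite[Fig.~4]{EMPSW}. For $x\in\mathcal E$ and $s=x_3-x_1$, the edges $\{1,2\}$ and $\{2,3\}$ contribute $\cosh s-1$ to $\sigma$. Minimizing $q$ for given $s$, we obtain
\[
\ell(x)\ge\cosh s-1+\tfrac23\big(\tfrac{13}2-s\big)^2+\tfrac{25}2.
\]
At $s=2.4$, the right-hand side exceeds $28.26$ and its derivative has modulus less than $0.01$. Its second derivative is at least $7/3$ everywhere. Hence $\lst>28.2$.

On the other hand, let $\vartheta=e^{5.87}(0.1,\,0.55,\,1,\,2,\,0.45)^\top$ and $z=\ln\vartheta$. Then $(L\vartheta)_2=(L\vartheta)_3=0$ and $(L\vartheta)_4>0$, and
\[
\ell_A(z)=\tfrac92+\tfrac{11}9+(4.87-\ln10)^2+0.87^2+(4.13-\ln2)^2<24.9.
\]
Proposition~\ref{prop:pulses} applies with $r=1$ and $Z_1=\{4\}$. Keep $c_1=c_2=c_3=c_5=1$. For every sufficiently large $c_4$, periodic operation is then more than $11\%$ cheaper than the best steady state, and by Lemma~\ref{lem:periodic} there is no steady turnpike. The steady-state problem itself does not depend on $c_4$. Our results neither confirm nor contradict the turnpike observed numerically for $c_4=1$.

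\section{Conclusion and Outlook}\label{sec:conclusion}

\noindent For heat exchanger networks satisfying (A1) and (A2), one convex program determines the best long-run cost over all heat capacities. Its exactness is necessary and sufficient for a global exponential turnpike that persists for all capacities, and it implies convergence of MPC up to an exponentially small error. For the tracking of individual compartments, exactness for all references is equivalent to the presence of private actuators. This gives a rule for placing actuators that requires no knowledge of the material parameters.

When the relaxation is not exact, it remains open for which capacities the turnpike survives. A second open question concerns the availability function, proposed as a tracking term in \cite{EMPSW}. It grows linearly in the temperature, so that hot pulses have a nonvanishing tracking cost and the value in Theorem~\ref{thm:value} may change.

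\end{document}
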